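\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Convex IV Weights without Monotonicity\\
under $K$-State Latent Choice Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An instrumental-variables (IV) estimand need not be an average of
treatment effects when the instrument moves people in both directions. If
choices are independent draws from a stable individual kernel, a second period
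repairs this. This paper asks how many periods are needed under state
dependence, serially correlated shocks and changing information. Each individual
has a stable mean treatment effect and her own hidden Markov choice process with
$K$ latent states. Transition probabilities, initial conditions and their
population distribution are unrestricted, and the instrument is re-randomized
every period. If the instrument takes at least $\max\{2,2K-2\}$ values, an
explicit estimand based on $4K-2$ periods gives every type a nonnegative weight
and almost every type a positive one. With fewer periods no IV estimand does so,
and even the sign of a common effect can be unidentified. With a binary
instrument and irreducible latent chains, $O(K\log K)$ periods identify weighted
moments, of any fixed order, of long-run responsiveness and their co-moments with
treatment effects. Convexity has an unavoidable cost: types that use fewer than
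$K$ states receive zero weight.
\end{abstract}

\section{Introduction}

With heterogeneous effects, the Wald estimand is guaranteed to be an average of
treatment effects only when the instrument moves everyone in the same direction
(Imbens and Angrist, 1994; Small et al., 2017). De Paula and Tamer (2026) study
this issue when individual $i$ has a stable probability $p_i(z)$ of taking
treatment at instrument value $z$. Her mean effect $\Delta_i$ is then weighted by
her responsiveness $r_i=p_i(1)-p_i(0)$, and they show that an instrument which
sharpens information typically makes $r_i$ take both signs. They also show that
$T$ repeated choices identify $\E[r_i^k]$ and $\E[\Delta_ir_i^k]$ for
$1\le k\le T$. It follows that two periods identify
\begin{equation}
\frac{\E[\Delta_i r_i^2]}{\E[r_i^2]},
\label{eq:static}
\end{equation}
which is a convex average whatever the signs of the $r_i$. The same squaring
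occurs across observed covariate cells in saturated two-stage least squares
(Angrist and Imbens, 1995).

Formula \eqref{eq:static} requires the second period to be an independent
replication of the first. That is a lot to ask. Taking a treatment may form a
habit, a shock may last for months, and information supplied today may be
remembered tomorrow. De Paula and Tamer close their paper by asking which of
their panel results survive such dynamics. The obstacle is that a person cannot
be returned to her starting point, and the researcher sees neither where she
started nor the law that moves her.

This paper answers the question for dynamics with finitely many latent states.
Each individual has her own hidden Markov choice process with $K$ states, on
which both the instrument and the treatment may act. The instrument is randomized
afresh each period, and the mean effect $\Delta_i$ is stable. The main idea is
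that a \emph{contrast} between instrument paths can return a person to a fixed
starting point even though no single path does. Present $2K-2$ instrument values
in every possible order, and attach to each order the sign of the corresponding
permutation. The signed sum of the resulting transition matrices has identical
rows. What follows the contrast is therefore cut off from what preceded it,
exactly and regardless of how slowly the latent state mixes. Using the contrast
twice produces a square.

The paper makes three contributions. First, it finds the shortest panel that can
replace monotonicity in this model. With at least $\max\{2,2K-2\}$ instrument
values, an IV estimand with nonnegative weights on all types exists if and only if
\[
T\ \ge\ 4K-2 .
\]
The case $K=1$ is \eqref{eq:static}. With two latent states and a binary
instrument the answer is six periods. Below the threshold the failure extends
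beyond IV estimands: there is a continuous distribution of types under which a
common effect of $1$ and a common effect of $-1$ generate the same data.

Second, it recovers weighted versions of the moments in Propositions 5 and 6 of
de Paula and Tamer (2026). For irreducible latent chains and any instrument with
at least two values, a finite panel identifies moments of long-run treatment
probabilities, and co-moments of long-run responsiveness with treatment effects,
under a weight that is positive for almost every type.

Third, it determines who can be weighted. A type with an irreducible chain
receives positive weight from some convex IV estimand if and only if she responds
to the instrument and her dynamics use all $K$ dimensions. In particular, once
$K\ge2$ is allowed, the static types behind \eqref{eq:static} must receive zero
weight.

Separating heterogeneity from dynamics is an old problem (Heckman, 1981).
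Well-known nonparametric identification results use finitely many types (Kasahara
and Shimotsu, 2009), Markov dependence in observed choices (Browning and Carro,
2014), or a latent process with a common law of motion and invertibility
conditions (Hu and Shum, 2012). Honor\'e and Tamer (2006) and Torgovitsky (2019)
derive bounds. Chamberlain (2022) and Bonhomme (2026) describe what feedback does
to the identification of average effects, and Picchetti (2026) identifies complier
effects in panel experiments. Here the state is hidden and its entire law of
motion is a fixed effect.

The closest ideas come from outside economics. The contrast above works because
of the matrix identity of Amitsur and Levitzki (1950). Navascu\'es and V\'ertesi
(2018) use such identities to annihilate low-dimensional matrix product states.
They also use the central polynomials of Formanek (1972) and Razmyslov (1973) to
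decouple segments of a quantum spin chain and to build nonnegative witnesses.
Navascu\'es (2018) uses central polynomials to reset an unknown quantum system.
Decoupling by a polynomial identity is their idea. What is added here is a
construction for stochastic matrices whose length is linear in $K$, its causal
use, and a matching lower bound over all IV estimands.

\section{Stochastic Choice with Latent Dynamics}

For each individual we observe $(Y_{it},D_{it},Z_{it})$, $t=1,\dots,T$. Treatment
is binary, $Y_{it}=Y_{it}(D_{it})$, and $Z_{it}\in\{0,\dots,J-1\}$ with $J\ge2$.
Choices also depend on an unobserved $S_{it}\in\{1,\dots,K\}$. The word ``state''
is reserved for this latent variable.

\begin{definition}[Dynamic response type]
A choice type is a pair $\theta=(\pi,A)$. Here $\pi$ is a probability vector on
$\{1,\dots,K\}$, and $A=\{A(z,d)\}$ is a collection of nonnegative $K\times K$
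matrices such that each $P(z)=A(z,0)+A(z,1)$ is stochastic: $P(z)\1=\1$. The set
of choice types is $\Theta$. The type $G_i$ of individual $i$ includes a choice
type $\theta_i$ and an integrable mean effect $\Delta_i$.
\end{definition}

The set $\Theta$ is a polytope. Densities and the phrase ``almost every type''
refer to Lebesgue measure on it. Let $H_{it}$ consist of $G_i$, the states
through period $t$, and the instruments and treatments through period $t-1$.

\begin{assumption}[Randomization and stable dynamics]
\label{ass:choice}
Given $G_i$, the state $S_{i1}$ has law $\pi_i$. For each $t$, $Z_{it}$ is uniform
and independent of $H_{it}$, and
\[
\Pr(D_{it}=d,\ S_{i,t+1}=s'\mid H_{it},Z_{it})=A_i(Z_{it},d)[S_{it},s'].
\]
\end{assumption}

The distribution of $G_i$ is unrestricted, and $\pi_i$ need not be stationary.
The state may record past choices, a persistent taste shock, or what the person
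currently knows. For instance, in the threshold model of de Paula and Tamer
(2026, Section 6), both the perceived margin and its precision may depend on
$S_{it}$. Their stable choice kernel is the case $K=1$.

\begin{assumption}[Exclusion and a stable mean effect]
\label{ass:outcome}
Potential outcomes are integrable, and for each $t$:
\begin{enumerate}[label=(\roman*)]
\item $\E[Y_{it}(0)\mid H_{it},Z_{it}]=\E[Y_{it}(0)\mid H_{it}]$;
\item $\E[D_{it}\{Y_{it}(1)-Y_{it}(0)\}\mid H_{it},Z_{it}]
=\Delta_i\,\E[D_{it}\mid H_{it},Z_{it}]$.
\end{enumerate}
\end{assumption}

The untreated outcome may trend, depend on the whole history, and be correlated
with the current choice shock. Comparing a person's treated and untreated periods
therefore does not identify her effect, and the instrument is needed.

\section{What Panel Instruments Identify}

Treatment probabilities and responsiveness are now vectors with one entry per
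state:
\[
p(z)=A(z,1)\1,\qquad R(z)=A(z,1)-A(0,1),\qquad r(z)=R(z)\1=p(z)-p(0).
\]
For a history $w=((z_1,d_1),\dots,(z_t,d_t))$ of length $|w|=t$, let
$A(w)=A(z_1,d_1)\cdots A(z_t,d_t)$, with $A(\emptyset)=I$. A type starts the panel
with history $w$ with probability $J^{-t}\pi^\top A(w)\1$.

A \emph{history polynomial} of length $t$ is a linear combination $a(A)$ of the
$A(w)$, $|w|\le t$, with coefficients that do not depend on the type. For every
history polynomial of length $T$, the mean $\E[\pi_i^\top a(A_i)\1]$ is thus
identified.

Let $w_{i,t-1}$ be the observed history before period $t$. A \emph{panel
instrument} is a sequence $\psi_{it}=\psi_t(w_{i,t-1},Z_{it})$ with
$\sum_z\psi_t(w,z)=0$ for every $w$. Its IV estimand is
\[
\beta_\psi=\frac{\E[\sum_t\psi_{it}Y_{it}]}{\E[\sum_t\psi_{it}D_{it}]}.
\]
This covers every way of interacting the centered current instrument with past
instruments and choices.

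\begin{proposition}[Weights of a panel instrument]
\label{prop:weights}
Under Assumptions~\ref{ass:choice} and~\ref{ass:outcome}, the numerator of
$\beta_\psi$ is $\E[\Delta_iW(\theta_i)]$ and its denominator is $\E[W(\theta_i)]$,
where
\begin{equation}
W(\theta)=\sum_{z=1}^{J-1}\pi^\top a_z(A)\,r(z)
\label{eq:W}
\end{equation}
and the $a_z$ are history polynomials of length $T-1$. Every such collection
$\{a_z\}$ arises from a panel instrument.
\end{proposition}

\begin{proof}
Since $\E[\psi_{it}\mid H_{it}]=0$, Assumption~\ref{ass:outcome}(i) gives
$\E[\psi_{it}Y_{it}(0)\mid G_i]=0$. Part (ii) then gives
$\E[\psi_{it}Y_{it}\mid G_i]=\Delta_i\E[\psi_{it}D_{it}\mid G_i]$. By
Assumption~\ref{ass:choice},
\[
\E[\psi_{it}D_{it}\mid G_i]
=J^{-t}\sum_{|w|=t-1}\ \sum_{z}\psi_t(w,z)\,\pi_i^\top A_i(w)p_i(z).
\]
Because $\psi_t(w,\cdot)$ sums to zero, $p_i(z)$ can be replaced by $r_i(z)$. The
numbers $\psi_t(w,z)$ with $z\ge1$ are unrestricted.
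\end{proof}

\begin{definition}[Convex IV estimand]
A function of the form \eqref{eq:W} is a $T$-period IV weight. The weight and its
estimand are convex if $W\ge0$ on $\Theta$ and $W$ is not identically zero.
\end{definition}

A convex weight is a nonzero polynomial, so it is positive for almost every type.
Its estimand is a weighted average of the $\Delta_i$ in every population in which
the observable denominator is nonzero. This includes every population in which
$\theta_i$ has a density.

\section{The Average Interpretation without Monotonicity}

\begin{proposition}[The minimal panel length]
\label{prop:main}
Suppose Assumptions~\ref{ass:choice} and~\ref{ass:outcome} hold with $K\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $T\ge4K-2$ and $J\ge\max\{2,2K-2\}$, there is a convex IV estimand. Its
weight does not depend on the initial distribution $\pi$.
\item If $T<4K-2$, there is no convex IV estimand, whatever $J$ is.
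\item If $T<4K-2$, there are two populations satisfying both assumptions, with the
same density of choice types and the same law of observables, such that
$\Delta_i=1$ for everyone in the first and $\Delta_i=-1$ for everyone in the
second.
\end{enumerate}
\end{proposition}

\subsection{An Instrument Based on the Order of Exposure}

For square matrices $X_1,\dots,X_k$, define
\[
s_k(X_1,\dots,X_k)=\sum_{\sigma}\sgn(\sigma)X_{\sigma(1)}\cdots X_{\sigma(k)},
\]
where $\sigma$ runs over permutations and $s_0=I$. The theorem of Amitsur and
Levitzki (1950) states that $s_{2n}$ vanishes on all matrices of size at most
$n$. Below, $E_{jk}$ denotes a matrix unit, with indices running from $0$ to $K-1$.

Let $\chi(z_1,\dots,z_{2K-2})$ be the sign of its argument if that argument is a
permutation of $(0,\dots,2K-3)$, and zero otherwise. For $K=1$ set $\chi=1$. Let
$e(1)=1$, $e(0)=-1$, and $e(z)=0$ for other $z$. The instrument is zero except in
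period $4K-2$, where it equals
\begin{equation}
\chi(Z_{i1},\dots,Z_{i,2K-2})\,e(Z_{i,2K-1})\,D_{i,2K-1}
\times\chi(Z_{i,2K},\dots,Z_{i,4K-3})\,e(Z_{i,4K-2}).
\label{eq:instrument}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
Let $f=s_{2K-2}(P(0),\dots,P(2K-3))$. Up to the factor $J^{-(4K-2)}$, the weight
of \eqref{eq:instrument} is $\pi^\top fR(1)fR(1)\1$. For $K=1$ this is $r(1)^2$,
so let $K\ge2$.

Each $P(z)$ fixes $\1$ and hence acts on the quotient $\R^K/\R\1$, which has
dimension $K-1$. By the Amitsur--Levitzki theorem, $f$ is zero on that quotient.
Therefore $f=\1v^\top$ for a vector $v$ that is polynomial in the $P(z)$, and
\begin{equation}
\pi^\top fR(1)fR(1)\1=\{v^\top r(1)\}^2\ \ge\ 0.
\label{eq:square}
\end{equation}

It remains to show that \eqref{eq:square} is not identically zero. Stochastic
matrices span the space $\{X:X\1\in\R\1\}$. In a basis whose first vector is $\1$,
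this space contains the $2K-2$ matrices
\begin{equation}
E_{01},\ E_{11},\ E_{12},\ E_{22},\ \dots,\ E_{K-2,K-1},\ E_{K-1,K-1}.
\label{eq:stair}
\end{equation}
Their product is nonzero in exactly one order, so $s_{2K-2}$ does not vanish on
them. By multilinearity, $v\ne0$ for some stochastic matrices, which by continuity
can be taken to have positive entries. Holding these fixed and varying $A(1,1)$
moves $r(1)$ over an open subset of $\R^K$. Hence $v^\top r(1)\neq0$ for some type.
\end{proof}

For $K=2$ and a binary instrument, \eqref{eq:instrument} is
\[
(Z_{i2}-Z_{i1})(2Z_{i3}-1)D_{i3}\,(Z_{i5}-Z_{i4})(2Z_{i6}-1).
\]
If $P(z)$ has stationary law $\nu_z$ and second eigenvalue $\lambda_z$, then
$P(z)=\lambda_zI+(1-\lambda_z)\1\nu_z^\top$, and \eqref{eq:square} becomes
\[
\{(1-\lambda_0)(1-\lambda_1)(\nu_1-\nu_0)^\top r(1)\}^2 .
\]
A person counts to the extent that sustained encouragement changes her
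responsiveness. The direction of her response may differ from that of other
people, and across her own states.

\subsection{Why Shorter Panels Fail}

The first step shows that the use of a matrix identity was forced.

\begin{lemma}[Convex weights come from matrix identities]
\label{lem:identity}
Suppose the weight \eqref{eq:W} is nonnegative on $\Theta$. Let $A$ be any
collection of real $K\times K$ matrices $A(z,d)$ with a common invariant subspace
$\cE$, where $\{0\}\ne\cE\ne\R^K$. Then each $a_z(A)$ vanishes on $\cE$ and has
range contained in $\cE$.
\end{lemma}

\begin{proof}
First take a type with positive entries and $r(z)=0$ for all $z$. For one
$z\ge1$, add $\epsilon B$ to $A(z,1)$ and subtract it from $A(z,0)$. The weight
becomes $\epsilon\,\pi^\top a_z(A)B\1+O(\epsilon^2)$. It is nonnegative for small
$\epsilon$ of either sign, every $B$ and every positive $\pi$. Thus $a_z(A)=0$.

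Being polynomial, this equality extends to the whole affine space of real
matrices with $P(z)\1=\1$ and $r(z)=0$ for all $z$. In a basis whose first vector
is $\1$, that space contains the block-diagonal matrices
$A(z,d)=\operatorname{diag}(\tfrac12,X(z,d),0)$ for arbitrary $X(z,d)$ of any
common size below $K$. So $a_z$ vanishes on all matrices of size below $K$. Apply
this to the matrices induced on $\cE$ and on $\R^K/\cE$.
\end{proof}

The second step expands a convex weight around types without dynamics. Its
leading term is a nonnegative polynomial in which every latent dimension must be
reached. Appendix~\ref{app} shows that each dimension beyond the first costs four
degrees.

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
Let $W$ be a convex $T$-period weight. If $K=1$ and $T=1$, then $W$ is linear in
the $r(z)$ and changes sign, a contradiction. So let $n=K-1\ge1$. We show that
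$T\ge4n+2$.

\emph{Step 1: Coordinates.}
Since $P(0)\1=\1$, we can pad each term of \eqref{eq:W} on the right with powers of
$P(0)$ and write $W=\pi^\top F(A)\1$, where $F$ is homogeneous of degree $T$. Let
$u$ be the uniform probability vector. Choose a basis with $e_0=\1$ and with
$e_1,\dots,e_n$ spanning the kernel of $u^\top$. For $x=(z,d)$, write in this basis
\[
A(x)=\begin{pmatrix}q_x&b_x\\ c_x&\Lambda_x\end{pmatrix},
\qquad q_x\in\R,\quad \Lambda_x\in\R^{n\times n}.
\]
The restriction $P(z)\1=\1$ reads $q_{z0}+q_{z1}=1$ and $c_{z0}=-c_{z1}$. Keep the
second restriction, and relax the first by requiring only that $q_{z0}+q_{z1}$
not depend on $z$. On this linear space, let $\cW(q,b,c,\Lambda)$ be the $(0,0)$
entry of $F(A)$. When $q_{z0}+q_{z1}=1$ it equals $W(u,A)$. It has the following
properties.

First, $\cW$ is homogeneous of degree $T$. It is not zero, since any $\pi$ can be
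carried to $u$ by a change of basis that fixes $\1$.

Second, $\cW$ is unchanged by
$(b,c,\Lambda)\mapsto(bg,g^{-1}c,g^{-1}\Lambda g)$ for invertible $g$. Taking $g$
scalar shows that each monomial has the same degree in $b$ as in $c$.

Third, $\cW\ge0$ when all $q_x>0$ and $(b,c,\Lambda)$ is small. Indeed $A(x)$ is
then close to the positive matrix $q_x\1u^\top$, so a positive multiple of $A$ is
admissible.

Fourth, let $C\subseteq\{1,\dots,n\}$ be nonempty. If all entries $(j,k)$ with
$j\notin C$ and $k\in C$ vanish, then $\operatorname{span}\{e_k:k\in C\}$ is
invariant and is annihilated by $u^\top$. Lemma~\ref{lem:identity} and homogeneity
then give $\cW=0$. So every monomial of $\cW$ contains such an entry.

\emph{Step 2: A globally nonnegative leading term.}
Let $V$ be the part of $\cW$ of lowest degree $m$ in $c$. Then
$V=\lim_{\epsilon\downarrow0}\epsilon^{-2m}\cW(q,\epsilon b,\epsilon c,\Lambda)$.
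Hence $V\ge0$ for all $b$ and $c$ when $q$ is positive and $\Lambda$ is small.
Write $V=V_0+\dots+V_h$ by degree in $q$, with $V_h\ne0$. Then
$V_h=\lim_{\epsilon\downarrow0}\epsilon^{h-T}V(q,\epsilon b,\epsilon c,\epsilon\Lambda)$
is nonnegative for all $(b,c,\Lambda)$ when $q$ is positive.

Fix a positive $q$ for which $\Phi=V_h(q,\cdot)$ is not zero. The polynomial $\Phi$
has degree $T-h$ and satisfies conditions (i)--(iii) of Lemma~\ref{lem:degree} in
the appendix. Thus $T-h\ge4n$, which finishes the proof if $h\ge2$.

\emph{Step 3: The case $h\le1$.}
For a row vector $\tau\in\R^n$, let
$N=\bigl(\begin{smallmatrix}1&\tau\\0&I\end{smallmatrix}\bigr)$. The $(0,0)$ entry
of $F(NAN^{-1})=NF(A)N^{-1}$ is affine in $\tau$, because $N^{-1}e_0=e_0$. That is,
\[
\cW\bigl(q+\tau c,\ b+\tau\Lambda-(q+\tau c)\tau,\ c,\ \Lambda-c\tau\bigr)
\]
is affine in $\tau$. So is its part of degree $m$ in $c$, which is
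$V(q,b+\tau\Lambda-q\tau,c,\Lambda)$. For positive $q$ and small $\Lambda$ this
affine function is nonnegative, and hence constant.

Fix $\tau$. Let $\partial_1$ and $\partial_2$ be the derivatives with respect to $b$
in the directions $(\tau\Lambda_x)_x$ and $(q_x\tau)_x$. They commute. We have shown
that $(\partial_1-\partial_2)V=0$ on an open set, and hence everywhere. Comparing
degrees in $q$ gives
\[
\partial_1V_0=0,\qquad \partial_1V_1=\partial_2V_0,
\qquad\text{so that}\qquad \partial_1^2V_1=\partial_2\partial_1V_0=0 .
\]
Whether $h=0$ or $h=1$, the polynomial $\Phi$ is therefore affine along each line
$s\mapsto b+s\tau\Lambda$. Being nonnegative, it is constant along each. This is
condition (iv) of Lemma~\ref{lem:degree}, so $T\ge\deg\Phi\ge4n+2$.
\end{proof}

The last step turns the absence of a convex weight into a failure of
identification.

\begin{proof}[Proof of Proposition~\ref{prop:main}(c)]
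The $T$-period IV weights form a finite-dimensional space $\mathcal V$. By part
(b), each nonzero element takes both signs on $\Theta$. By compactness of the unit
sphere of $\mathcal V$, there is an $\epsilon>0$ such that each nonzero element is
positive somewhere on the set $\Theta_\epsilon$ of types with all entries above
$\epsilon$. The convex function
$W\mapsto\int_{\Theta_\epsilon}e^{W(\theta)}d\theta$ then tends to infinity along
every ray from the origin, so it has a minimizer $W^*$. Give $\theta_i$ the density
proportional to $e^{W^*}$ on $\Theta_\epsilon$. The first-order condition is
\begin{equation}
\E[\pi_i^\top A_i(w)r_i(z)]=0\qquad\text{for all } z \text{ and all } |w|\le T-1.
\label{eq:null}
\end{equation}

Generate states, instruments and choices by Assumption~\ref{ass:choice}. Dropping
the index $i$, define the bounded variables
\[
g_t=r(Z_t)[S_t]\ \prod_{k=t}^{T}\frac{1}{2K\,A(Z_k,D_k)[S_k,S_{k+1}]}.
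\]
The product reweights each $(D_k,S_{k+1})$, $k\ge t$, to the uniform law. Hence
$\E[g_t\mid H_t,Z_t]=r(Z_t)[S_t]$. For the same reason, the expectation of $g_t$
times the indicator of any complete $(Z,D)$ path is a multiple of an expression in
\eqref{eq:null}. So $g_t$ has mean zero given the complete $(Z,D)$ path.

Fix $\delta\in\{-1,1\}$. Let $\phi$ be a Laplace density and let
$\eta(y)=\phi(y+\delta)-\phi(y)$. Conditional on everything generated so far, draw
$(Y_1,\dots,Y_T)$ from
\[
\prod_t\phi(y_t)\ \Bigl\{1-\sum_t g_t\,\frac{\eta(y_t-\delta D_t)}{\phi(y_t)}\Bigr\}.
\]
This integrates to one. It is positive for both values of $\delta$ if the scale of
$\phi$ is large, since the ratios then tend to zero uniformly.

Set $Y_t(0)=Y_t-\delta D_t$ and $Y_t(1)=Y_t(0)+\delta$. Under the same conditioning,
$Y_t(0)$ has density $\phi+(D_t-g_t)\eta$. Given only $(H_t,Z_t)$, it therefore has
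density $\phi+p(0)[S_t]\,\eta$, which does not involve $Z_t$. Thus
Assumption~\ref{ass:outcome} holds with $\Delta_i=\delta$. Given only the $(Z,D)$
path, the observed outcomes have density $\prod_t\phi(y_t)$ for either value of
$\delta$.
\end{proof}

Almost everyone in this population responds to the instrument. Yet by
\eqref{eq:null} the first stage is zero after every observed history. Part (a)
shows that, with enough instrument values, such cancellation cannot last for
$4K-2$ periods in any population with a density.

\section{Effects and Long-Run Treatment Probabilities}

This section allows any $J\ge2$. Let $\bar P=J^{-1}\sum_zP(z)$ be the transition
matrix of the state under the design. Call a type \emph{irreducible} if $\bar P$
is irreducible, and let $\nu$ then be its stationary law. Her long-run treatment
probabilities and responsiveness are
\[
\bar p(z)=\nu^\top p(z),\qquad \bar r(z)=\bar p(z)-\bar p(0).
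\]
These are the quantities that an infinite panel on her would reveal. For $K=1$
they are the treatment probabilities and responsiveness of the static model.

Call a type \emph{minimal} if the products $A(w)$ span all $K\times K$ matrices.
For an irreducible type, $\1\nu^\top$ is the Ces\`aro limit of the powers of
$\bar P$, and so is a linear combination of $I,\bar P,\dots,\bar P^{K-1}$.
Considering the products $A(w)\1\nu^\top A(w')$ shows that such a type is minimal
if and only if
\begin{equation}
\text{the columns } A(w)\1 \text{ span } \R^K
\quad\text{and}\quad
\text{the rows } \nu^\top A(w) \text{ span } \R^K.
\label{eq:minimal}
\end{equation}
In words, every latent dimension matters for future choices and is predicted by
past ones.

\subsection{Moments and Co-Moments}

Let $L=I-\bar P$. For histories $w_1,\dots,w_{2K-1}$ of length at most $\ell$, put
$X_j=A(w_j)$ and
\begin{equation}
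\Gamma=\sum_\sigma\sgn(\sigma)\,X_{\sigma(1)}LX_{\sigma(2)}L\cdots LX_{\sigma(2K-1)},
\qquad \gamma=\tr\Gamma.
\label{eq:Gamma}
\end{equation}
Then $\Gamma$ is a history polynomial of length $(2K-1)(\ell+1)-1$. The next lemma
says that it restarts each person from her own stationary law. Lov\'asz and Winkler
(1995) achieve this for an observed chain with a random stopping time. Here the
chain is hidden and the horizon is fixed, but the weights on paths are signed.

\begin{lemma}[Stationary restart]
\label{lem:restart}
For an irreducible type, $\Gamma=\gamma\,\1\nu^\top$. If, in addition, the $A(w)$
with $|w|\le\ell$ span all $K\times K$ matrices, then $\gamma\ne0$ for some choice of
the histories $w_j$.
\end{lemma}

\begin{proof}
The case $K=1$ is immediate. Otherwise, expanding by the last factor,
\[
L\Gamma=s_{2K-1}(LX_1,\dots,LX_{2K-1})
=\sum_j\pm\, s_{2K-2}\bigl((LX_k)_{k\ne j}\bigr)LX_j .
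\]
Every $LX_k$ maps into the range of $L$, which has dimension $K-1$. The
Amitsur--Levitzki theorem on that range gives $L\Gamma=0$. The same argument for the
transposes gives $\Gamma L=0$. The right and left kernels of $L$ are spanned by $\1$
and $\nu^\top$, so $\Gamma$ is a multiple of $\1\nu^\top$. The multiple is its trace.

By multilinearity, the second claim follows if $\Gamma\ne0$ for some real matrices
$X_j$. Write $L=B_1\operatorname{diag}(0,1,\dots,1)B_2$ with $B_1,B_2$ invertible.
Choose the $X_j$ so that the $B_2X_jB_1$ are the matrices \eqref{eq:stair} followed
by $E_{K-1,0}$. A nonzero term in \eqref{eq:Gamma} must have $E_{01}$ first and
$E_{K-1,0}$ last, so exactly one term is nonzero.
\end{proof}

\begin{proposition}[Weighted moments and co-moments]
\label{prop:moments}
Suppose Assumptions~\ref{ass:choice} and~\ref{ass:outcome} hold and types are
irreducible almost surely. Let $m\ge2$ be even and $T\ge m(2K-1)(\ell+1)$. Define
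$\omega=\sum\gamma^m\ge0$, where the sum is over all choices of histories in
\eqref{eq:Gamma}. Write $\bar p_i=(\bar p_i(0),\dots,\bar p_i(J-1))$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\E[\omega_i\,g(\bar p_i)]$ is identified for every polynomial $g$ of degree at
most $m$.
\item $\E[\omega_i\Delta_i\,\bar r_i(z)\,g(\bar p_i)]$ is identified for every $z$ and
every polynomial $g$ of degree at most $m-1$.
\item If $\ell=3K-3$, then $\omega>0$ for every irreducible minimal type. If
$\ell=2\lfloor\log_2K\rfloor+1$, then $\omega>0$ for almost every type.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:restart}, for any matrices $B_1,\dots,B_m$,
\[
\pi^\top\Gamma B_1\Gamma B_2\cdots\Gamma B_m\1=\gamma^m\prod_{k=1}^m\nu^\top B_k\1 .
\]
Take each $B_k$ to be $I$ or some $A(z,1)$, and sum over $\Gamma$. The left side comes
from a history polynomial of length at most $T$. The right side is $\omega$ times an
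arbitrary monomial in $\bar p$ of degree at most $m$. This proves (a). Taking
$B_m=R(z)$ instead gives an expression of the form \eqref{eq:W}, so
Proposition~\ref{prop:weights} proves (b).

For (c), the spans in \eqref{eq:minimal} grow strictly with the permitted length
of $w$ until they stop growing. Histories of length at most $K-1$ therefore
suffice in each. For an irreducible minimal type, the products
$A(w)\1\nu^\top A(w')$ then span all matrices and are combinations of products of
length at most $3K-3$. Lemma~\ref{lem:restart} applies.

For the last claim, let $k=\lfloor\log_2K\rfloor$. Spanning means that some minor
is nonzero, so it is enough to find one real collection with $P(z)\1=\1$ whose
products of length at most $2k+1$ span. (Klep and \v{S}penko, 2016, prove a
logarithmic bound of this kind for unconstrained matrices.) Take a basis
$\varepsilon_1=\1,\varepsilon_2,\dots,\varepsilon_K$, and let $P(0)$ be the coordinate
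projection on $\varepsilon_1$. The matrices $M_0=A(0,1)$ and $M_1=A(1,1)$ remain free.

If $M_a\varepsilon_j=\varepsilon_{2j+a}$, read as zero when $2j+a>K$, then the first
columns of the products of $M_0,M_1$ of length at most $k$ span $\R^K$. For the
transposed pair, the first rows span. Each property therefore holds for almost
every pair, and some pair has both. For that pair, placing $P(0)$ between two such
products gives a spanning set.
\end{proof}

Taking $m=2$ gives the IV weight $\omega\,\bar r(1)^2$, which extends by continuity
to a convex weight on $\Theta$. A binary instrument thus suffices when
$T\ge4(2K-1)(\lfloor\log_2K\rfloor+1)$. When $\E[\omega_i]>0$, part (a) also identifies
the $\omega$-weighted variance of $\bar p_i(z)$. That variance is zero exactly when
all types with $\omega_i>0$ share one long-run treatment probability. Within the
model, it detects permanent heterogeneity without confusing it with state
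dependence, serial correlation or initial conditions.

\subsection{Who Can Receive Weight}

A set of types of measure zero may still be economically important. The next
result describes the types that convex estimands must omit. Call a type
\emph{responsive} if $r(z)\ne0$ for some $z$.

\begin{proposition}[The types reached by convex estimands]
\label{prop:who}
Let $K\ge2$ and $J\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Every convex weight, for any $T$, is zero at types whose treatment
probabilities do not depend on the state. It is also zero at types that start in,
and never leave, a proper subset of the states.
\item An irreducible type has positive weight under some convex IV estimand if and
only if it is minimal and responsive. A single estimand with $T\le12K^2$ gives
positive weight to all such types.
\end{enumerate}
\end{proposition}

\begin{proof}
Write a convex weight as $\pi^\top x$, where $x=\sum_za_z(A)r(z)$. Since $\pi$ is
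arbitrary, $x\ge0$. The subspace $\operatorname{span}\{A(w)\1\}$ is invariant and
contains every $r(z)$. If it is proper, Lemma~\ref{lem:identity} gives $x=0$. This
covers the first case in (a), where the subspace is $\R\1$. In the second case, the
vectors that vanish on the reachable states form an invariant subspace. It contains
$x$ by the lemma and is annihilated by $\pi^\top$.

For (b), responsiveness is plainly necessary, and we have just seen that the first
condition in \eqref{eq:minimal} is necessary. If the second fails, then
$\{y:\nu^\top A(w)y=0\text{ for all }w\}$ is a nonzero invariant subspace that
excludes $\1$. It contains $x$, so $\nu^\top x=0$. Since $\nu$ is positive and $x\ge0$,
we get $x=0$.

Conversely, take $\ell=3K-3$ and let $F=\sum\{\Gamma A(w)R(z)\}^2$, summing over all
$\Gamma$, all $|w|\le K-1$ and all $z$. Its length is $12K^2-12K+2$, and $\pi^\top F\1$
has the form \eqref{eq:W}. For irreducible types, Lemma~\ref{lem:restart} gives
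\[
F\1=\Bigl[\sum\gamma^2\{\nu^\top A(w)r(z)\}^2\Bigr]\1 .
\]
Such types are dense, so $F\1$ has equal nonnegative entries throughout $\Theta$.
For an irreducible, minimal and responsive type, some $\gamma$ is nonzero by
Proposition~\ref{prop:moments}(c). Some $\nu^\top A(w)r(z)$ is also nonzero, because
these rows span. The weight is therefore positive.
\end{proof}

Longer panels can flatten the weights. This gives a dynamic counterpart of the
bounds in Corollary 3 of de Paula and Tamer (2026).

\begin{corollary}[Bounds on the average treatment effect]
Suppose Assumptions~\ref{ass:choice} and~\ref{ass:outcome} hold and
$|\Delta_i|\le\bar\Delta$. Let $W$ be the weight constructed for
Proposition~\ref{prop:main}(a) or Proposition~\ref{prop:who}(b), scaled to have maximum
one on $\Theta$, and let $T_0$ be the number of periods it uses. If $T\ge mT_0$, then
\[
\bigl|\,\E[\Delta_i]-\E[\Delta_i\{1-(1-W_i)^m\}]\,\bigr|
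\ \le\ \bar\Delta\,\E[(1-W_i)^m],
\]
and both expectations involving $W_i$ are identified. The bound tends to zero as
$m\to\infty$ if $W_i>0$ almost surely.
\end{corollary}

\begin{proof}
In both constructions $F\1=W\1$ for a history polynomial $F$ of length $T_0$ whose
terms end in some $R(z)$. Hence $W^k=\pi^\top F^k\1$ is a $kT_0$-period IV weight,
and $1-(1-W)^m$ is an $mT_0$-period IV weight. Apply Proposition~\ref{prop:weights}
and dominated convergence.
\end{proof}

\subsection{Discussion: Scope and Limits}

The number of states matters. By Proposition~\ref{prop:main}(b), no fixed panel
length gives convex weights for every $K$. If $K$ is understated, convexity is no
longer guaranteed. If it is overstated for everyone, Proposition~\ref{prop:who}(a)
shows that the first stage is zero, which the researcher can observe. If people
differ in how many states they use, only those who use all $K$ are represented.
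No other choice of panel instrument avoids this.

The threshold $4K-2$ refers to the unrestricted $K$-state model. A structural
submodel may need fewer periods. It may also lie in the null set of
\eqref{eq:square}, in which case Proposition~\ref{prop:who}(b) says which of its
irreducible types can still be reached. For a binary instrument and $K\ge3$, the
results place the minimal length between $4K-2$ and
$4(2K-1)(\lfloor\log_2K\rfloor+1)$, and do not determine it exactly.

These are identification results. Each estimand is a ratio of means with a bounded
instrument, so standard IV inference applies under random sampling, finite outcome
variances and a nonzero first stage. That first stage is a high-order contrast,
however, and may be very small unless $K$ is small.

\section{Conclusion}

Repeated randomization can substitute for monotonicity even when choices have
hidden, individual-specific dynamics. With a stable mean effect, $K$ latent states
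and at least $\max\{2,2K-2\}$ instrument values, it does so after exactly $4K-2$
periods. Each additional latent state costs four periods.

For irreducible types, moments linking effects to long-run responsiveness remain
identified in finite panels under a nonnegative reweighting. What does not survive
is the ability of a convex IV estimand to weight simple types while guarding
against more complex ones. The exact panel length for binary instruments and the
design of instruments with useful precision remain open.

\appendix
\section{A Degree Bound for Nonnegative Invariant Polynomials}
\label{app}

Fix $n\ge1$. Consider polynomials in the entries of finitely many row vectors $b_x$,
column vectors $c_y$ and $n\times n$ matrices $\Lambda_x$, where $b$ and $\Lambda$ share
an index set. Regard each variable as an arrow between vertices in $\{0,1,\dots,n\}$.
Entry $j$ of $b_x$ is an arrow $0\to j$, entry $j$ of $c_y$ is an arrow $j\to0$, and
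entry $(j,k)$ of $\Lambda_x$ is an arrow $j\to k$. An arrow \emph{enters} a set if it
ends in the set and starts outside it.

\begin{lemma}[Degree bound]
\label{lem:degree}
Let $\Phi$ be a nonzero polynomial such that:
\begin{enumerate}[label=(\roman*)]
\item $\Phi\ge0$ everywhere;
\item $\Phi(bg,g^{-1}c,g^{-1}\Lambda g)=\Phi(b,c,\Lambda)$ for every invertible $g$;
\item for every nonempty $C\subseteq\{1,\dots,n\}$, each monomial of $\Phi$ contains
an arrow entering $C$.
\end{enumerate}
Then $\deg\Phi\ge4n$. Suppose also that
\begin{enumerate}[label=(\roman*),start=4]
\item $\Phi$ is unchanged when every $b_x$ is replaced by $b_x+\tau\Lambda_x$, for any
row vector $\tau$.
\end{enumerate}
Then $\deg\Phi\ge4n+2$.
\end{lemma}

\begin{proof}
\emph{Top and bottom parts.}
Given a set of variables, the top (bottom) part of a polynomial is the sum of its
terms of highest (lowest) total degree in that set. For a nonzero nonnegative
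polynomial, these parts are limits of positive rescalings. They are therefore
nonnegative, and their degree in the set is even. Taking top parts one variable at
a time shows that any variable which occurs does so in an \emph{even} monomial,
meaning one whose exponents are all even. These are standard facts about Newton
polytopes (Reznick, 1978).

We repeatedly pass to top or bottom parts and call the current polynomial $\Psi$.
It is always nonzero and nonnegative, and its monomials are monomials of $\Phi$. For
$U\subseteq\{1,\dots,n\}$, let $GL(U)$ be the group of transformations in (ii) that
act only on the coordinates in $U$.

\emph{Attaching a vertex.}
Suppose $\Psi$ is $GL(U)$-invariant and $C$ is a set of vertices disjoint from $U$.
Suppose some monomial is divisible by the squares of two arrows $s\to u$ and
$u'\to s'$, where $s,s'\in C$ and $u,u'\in U$. We claim that for any $j\in U$, some
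monomial has degree at least four in the arrows between $j$ and $C$.

The first arrow belongs to a row of variables indexed by $U$, and the second to a
column. Let $\partial_\varphi$ differentiate that row in the direction of a row vector
$\varphi$. Let $\partial_v$ differentiate that column in the direction of a column
vector $v$. The polynomial $\partial_\varphi^2\partial_v^2\Psi$ is nonzero for
$(\varphi,v)=(e_u^\top,e_{u'})$. By continuity and scaling, it is nonzero for some pair
with $\varphi v=1$. The group $GL(U)$ acts transitively on such pairs, so it is nonzero
for $(e_j^\top,e_j)$. This proves the claim.

To \emph{attach} $j$ to $C$, pass to the top part in the arrows between $j$ and $C$,
and move $j$ from $U$ to $C$. Every remaining monomial has degree at least four in
those arrows. The new $\Psi$ is invariant under $GL(U)$ for the new $U$.

\emph{The bound $4n$.}
Start with $C=\{0\}$ and $U=\{1,\dots,n\}$. While $U$ is nonempty, take an even
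monomial. By (iii) it has an arrow entering $U$. By invariance under scalar matrices
in $GL(U)$, it also has an arrow leaving $U$. So a vertex can be attached. The $n$
attachments involve disjoint sets of arrows, which gives $\deg\Phi\ge4n$.

\emph{The bound $4n+2$.}
Now keep vertex $0$ apart. Divide the other vertices into blocks $C_1,\dots,C_k$ and
an unprocessed set $U$, starting with $k=0$. We maintain three properties.
\begin{enumerate}[label=(\Alph*)]
\item $\Psi$ is invariant under $GL(U)$, and under the substitutions in (iv) with
$\tau$ supported on $U$.
\item For each $l$, every monomial has degree at least $4|C_l|-2$ in the arrows with
both ends in $C_l$.
\item No arrow from $C_1\cup\dots\cup C_{k-1}$ to $C_k\cup U$ occurs in $\Psi$.
\end{enumerate}
While $U$ is nonempty, one of two cases applies.

\emph{Case 1: some arrow $s\to u$ from $C_k$ to $U$ occurs.}
Take an even monomial containing it. By (iii) and (C), this monomial contains an
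arrow $u'\to s'$ with $s'\in C_k$ and $u'\in U\cup\{0\}$. If $u'\in U$, attach a vertex
to $C_k$.

If $u'=0$, that arrow is an entry of some $b_x$. Let $\partial_{0s'}$ and
$\partial_{su}$ be the derivatives in the two arrows, and let $\partial_{us'}$ be the
derivative in entry $(u,s')$ of $\Lambda_x$. Suppose that
$\partial_{us'}^2\partial_{su}^2\Psi=0$. Invariance under (iv) with
$\tau=\alpha e_u^\top$ and the chain rule would give
\[
(\partial_{us'}+\alpha\,\partial_{0s'})^2\partial_{su}^2\Psi=0
\qquad\text{for all }\alpha\in\R.
\]
This contradicts $\partial_{0s'}^2\partial_{su}^2\Psi\ne0$. So some monomial is divisible
by the squares of arrows $s\to u$ and $u\to s'$, and again a vertex can be attached
to $C_k$.

The transformations in (A) for the smaller $U$ do not involve arrows between the
attached vertex and $C_k$. Hence (A)--(C) persist.

\emph{Case 2: no arrow from any block to $U$ occurs.}
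Choose $j\in U$, and let $\Psi_*$ be the bottom part of $\Psi$ in the arrows entering
$\{j\}$. We claim that $\Psi_*$ contains a loop $j\to j$.

Write $X_{x,ik}$ for entry $(i,k)$ of $\Lambda_x$, or for entry $k$ of $b_x$ if $i=0$.
Let $\partial_{x,ik}$ be the corresponding derivative. For $u\in U\setminus\{j\}$,
differentiate the invariance of $\Psi$ under $g=I+\alpha E_{uj}$ at $\alpha=0$. Each term
of the resulting differential operator either preserves the degree in the arrows
entering $\{j\}$ or lowers it by one. The lowering terms must therefore annihilate
the bottom part:
\[
\sum_x\Bigl(\sum_{i\ne j}X_{x,iu}\,\partial_{x,ij}
-X_{x,jj}\,\partial_{x,uj}\Bigr)\Psi_*=0 .
\]
The same reasoning applied to (iv) with $\tau=\alpha e_j^\top$ gives
\[
\sum_xX_{x,jj}\,\partial_{x,0j}\Psi_*=0 .
\]
If $\Psi_*$ contained no loop at $j$, the coefficients of $X_{x,jj}$ in these identities
would show that it contains no arrow into $j$ from $0$ or from $U\setminus\{j\}$. It
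contains none from a block either. This contradicts (iii) and proves the claim.

Pass to the top part of $\Psi_*$ in the loops at $j$. Its degree in them is positive
and even. Open the new block $C_{k+1}=\{j\}$ and remove $j$ from $U$. Properties (B) and
(C) hold. So does (A), because the remaining transformations preserve both the degree
in the arrows entering $\{j\}$ and the degree in the loops at $j$.

When $U$ is empty, take an even monomial of $\Psi$. For each block $C_l$, it has degree
at least $4|C_l|-2$ in arrows inside the block. By (iii), it has degree at least two
in arrows entering the block. Arrows ending in $\{1,\dots,n\}$ thus contribute at
least $4n$. Finally, the monomial contains an entry of $b$ by (iii), and hence an entry
of $c$ by (ii) with scalar $g$. Arrows ending at $0$ contribute at least two more.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
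\item Amitsur, S. A. and Levitzki, J. (1950). Minimal identities for algebras.
\emph{Proceedings of the American Mathematical Society}, 1:449--463.
\item Angrist, J. D. and Imbens, G. W. (1995). Two-stage least squares estimation of
average causal effects in models with variable treatment intensity. \emph{Journal of
the American Statistical Association}, 90:431--442.
\item Bonhomme, S. (2026). Back to feedback: Dynamics and heterogeneity in panel data.
arXiv:2512.17576.
\item Browning, M. and Carro, J. M. (2014). Dynamic binary outcome models with maximal
heterogeneity. \emph{Journal of Econometrics}, 178:805--823.
\item Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of
Econometrics}, 226:4--20.
\item de Paula, \'A. and Tamer, E. (2026). Stochastic potential choices and outcomes.
arXiv:2607.21413.
\item Formanek, E. (1972). Central polynomials for matrix rings. \emph{Journal of
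Algebra}, 23:129--132.
\item Heckman, J. J. (1981). Heterogeneity and state dependence. In Rosen, S., editor,
\emph{Studies in Labor Markets}. University of Chicago Press.
\item Honor\'e, B. E. and Tamer, E. (2006). Bounds on parameters in panel dynamic
discrete choice models. \emph{Econometrica}, 74:611--629.
\item Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with
unobserved state variables. \emph{Journal of Econometrics}, 171:32--44.
\item Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local
average treatment effects. \emph{Econometrica}, 62:467--475.
\item Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite
mixture models of dynamic discrete choices. \emph{Econometrica}, 77:135--175.
\item Klep, I. and \v{S}penko, \v{S}. (2016). Sweeping words and the length of a generic
vector subspace of $M_n(F)$. \emph{Journal of Combinatorial Theory, Series A},
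143:56--65.
\item Lov\'asz, L. and Winkler, P. (1995). Exact mixing in an unknown Markov chain.
\emph{Electronic Journal of Combinatorics}, 2:R15.
\item Navascu\'es, M. (2018). Resetting uncontrolled quantum systems. \emph{Physical
Review X}, 8:031008.
\item Navascu\'es, M. and V\'ertesi, T. (2018). Bond dimension witnesses and the
structure of homogeneous matrix product states. \emph{Quantum}, 2:50.
\item Picchetti, P. (2026). Finite population inference for factorial designs and panel
experiments with imperfect compliance. arXiv:2601.16749.
\item Razmyslov, Yu. P. (1973). On a problem of Kaplansky. \emph{Izvestiya Akademii
Nauk SSSR, Seriya Matematicheskaya}, 37:483--501.
\item Reznick, B. (1978). Extremal PSD forms with few terms. \emph{Duke Mathematical
Journal}, 45:363--374.
\item Small, D. S., Tan, Z., Ramsahai, R. R., Lorch, S. A., and Brookhart, M. A. (2017).
Instrumental variable estimation with a stochastic monotonicity assumption.
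\emph{Statistical Science}, 32:561--579.
\item Torgovitsky, A. (2019). Nonparametric inference on state dependence in
unemployment. \emph{Econometrica}, 87:1475--1505.
\end{list}

\end{document}
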